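# Friction, Volatility and a Braess Paradox in Continuous-Time Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether removing friction from a power market improves its *efficiency–volatility* trade-off. The market has $n$ linear mean-reverting consumers and suppliers, a regulator who steers the price, and a loss that is a convex function of the difference between supply and demand. The answer is negative: when an agent responds faster, even an optimal regulator may need more volatility to keep the same efficiency. We determine exactly which single-agent speed-ups can have this effect. We prove that the volatility never has to grow by more than the factor $4/3$, nor the limit on the rate of price change by more than the factor $2n-1$, and that both constants are best possible. For the long-run quadratic problem with independent, fully observed shocks, we show that Ornstein–Uhlenbeck shocks never cause the paradox, and that a stochastic load cycle causes it in some market if and only if its damping ratio is below $1/\sqrt2$.

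## I. INTRODUCTION

Since the restructuring of the power industry, much effort has gone into making market participants quicker, through real-time metering, automated demand response and fast-ramping generation. Theory appears to support this effort. Cho and Meyn [1] showed that ramping constraints produce extreme prices even in an efficient market. Kizilkale and Mannor [2] modeled demand and supply as diffusions that follow the price sluggishly, and obtained a trade-off between efficiency and price volatility. They attributed the volatility to friction, and expected less of it in a frictionless market. The shape of the trade-off curve of a given linear system was studied further in [3].

This raises a question that, to our knowledge, has not been considered. *If some agents become faster and nothing else changes, does the trade-off improve?* A faster market has a larger response to a price step at every instant, it damps its own shocks sooner, and the regulator is free to re-optimize. We show that the trade-off can nevertheless become worse. The responses of the agents to an oscillating price add as vectors. A small lag costs a quick agent only a second-order loss of amplitude, but it gives a first-order gain of alignment with the slow agents.

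The effect resembles the paradox of Braess [4], which also occurs in the synchronization of power grids [5]. For selfish routing with affine latencies its severity is at most $4/3$ [6]. The same number appears below, although our model has no network and no strategic agents. Roozbehani, Dahleh and Mitter [7] showed that more elastic demand can increase volatility under a fixed real-time pricing rule. In our comparison the elasticities are fixed, and no pricing rule removes the effect.

On the technical side, our markets are relaxation systems [8], for which some $\mathcal H_\infty$-type control problems were solved in [9]. Logarithmic integral formulas for the best tracking performance with limited control energy are known [10], and Lemma 5.1 is a formula of this kind. Our contribution is the comparison of the optimal performance of two systems with ordered time constants.

We work with linear dynamics, a central regulator, and a loss that depends only on the difference between supply and demand. In Sec. II we present the model and define two Braess ratios, one for volatility and one for the rate limit on the price. In Sec. III we identify these ratios with two norms of a single filter. In Sec. IV we show that a small speed-up of one agent is safe for every load when its lag exceeds half the mean lag of the market, and unsafe when its lag is below that level. We then prove the sharp bounds $4/3$ and $2n-1$. In Sec. V we turn to the long-run quadratic problem with fully observed shocks, and find the exact damping threshold for the paradox. We conclude in Sec. VI.

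## II. MODEL

We use the linear dynamics of [2] with $n$ agents. The process $x^i$ is the supply of agent $i$ if it is a supplier, and minus its demand if it is a consumer. Quantities and the price $p$ are measured from a reference equilibrium:

$$
dx^i_t=\rho_i(\varepsilon_ip_t-x^i_t)\,dt+\sigma_i\,dw^i_t,\qquad dp_t=u_t\,dt,\qquad x^i_0=p_0=0. \tag{1}
$$

Here $\varepsilon_i>0$ is the price sensitivity, $\rho_i>0$ and $\sigma_i\ge0$. The *lag* $\tau_i\triangleq1/\rho_i$ measures the friction of agent $i$. We write $\varepsilon_\Sigma\triangleq\sum_i\varepsilon_i$. The *reserve* is

$$
y_t\triangleq\sum_{i=1}^n x^i_t-\ell_t ,
$$

where $\ell$ is a net load that does not respond to the price, such as a daily consumption pattern less renewable output. We make the following assumptions.

**A1:** The $w^i$ are independent standard Wiener processes. The load is progressively measurable for a filtration $(\mathcal G_t)$ independent of $w$, and $\mathbb E\int_0^T\ell_t^2dt<\infty$. A control is admissible if it is progressively measurable for the filtration generated by $w$ and $(\mathcal G_t)$, and $\mathbb E\int_0^Tu_t^2dt<\infty$.

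The load may be deterministic or random, and $\mathcal G_t$ may contain forecasts.

**A2:** The loss function $g:\mathbb R\to[0,\infty)$ is convex.

The loss and the volatility of a control are

$$
L(u)\triangleq\mathbb E\int_0^Tg(y_t)\,dt,\qquad \mathrm{Vol}(u)\triangleq\mathbb E\int_0^Tu_t^2\,dt. \tag{2}
$$

As in [2], *efficiency* is $-L(u)$. The bang-bang model of [2] constrains the essential supremum $\|u\|_\infty$ instead of penalizing $\mathrm{Vol}(u)$, and we treat both quantities.

To relate (2) to the social cost of [2], take a consumer $1$, a supplier $2$, $\ell=0$, and a constant marginal cost $c$ with $0<c<v$, where $v$ is the value of a unit of power. The social cost has integrand

$$
-v\min(d,s)+cs+c_{bo}(s-d)=vy^-+cy+c_{bo}(y)-(v-c)d ,
$$

where $d$ is demand, $s$ is supply and $c_{bo}\ge0$ is the convex blackout cost. By (1), $\mathbb E\int_0^Tx^i_tdt=\varepsilon_i\mathbb E\int_0^Tp_tdt-\tau_i\mathbb Ex^i_T$. Hence, up to a constant and a linear terminal term, the social cost has the form (2) with

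$$
g(y)=vy^-+\big(c+(v-c)\varepsilon_1/\varepsilon_\Sigma\big)y+c_{bo}(y).
$$

Strictly convex production costs are not covered by (2).

A *market* is a list $M=(\varepsilon_i,\tau_i,\sigma_i)_{i\le n}$. We call $\tilde M$ *faster* than $M$ if it has the same $\varepsilon_i$ and $\sigma_i$, and $\tilde\tau_i\le\tau_i$ for all $i$. Throughout, $\tilde M$ is faster than $M$, and a tilde marks the objects that belong to it.

**Definition 2.1:** The *Braess ratio* $\beta_2(M,\tilde M)$ is the infimum of the numbers $\beta\ge0$ with the following property. For every horizon $T$, every load and loss satisfying **A1** and **A2**, and every admissible $u$, there is an admissible $\tilde u$ such that

$$
\tilde L(\tilde u)\le L(u)\qquad\text{and}\qquad \mathrm{Vol}(\tilde u)\le\beta\,\mathrm{Vol}(u).
$$

The ratio $\beta_\infty(M,\tilde M)$ is defined in the same way for bounded controls, with $\|\cdot\|_\infty$ in place of $\mathrm{Vol}$.

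The intuition that less friction can only help is the statement that these ratios never exceed one.

## III. TRANSFER OF CONTROLS BETWEEN MARKETS

In this section we reduce the Braess ratios to deterministic quantities. The transfer function from the price to the reserve is

$$
G(z)\triangleq\sum_{i=1}^n\frac{\varepsilon_i}{1+\tau_iz}=\sum_{i=1}^n\frac{\varepsilon_i\rho_i}{z+\rho_i}.
$$

We write $\mathrm j=\sqrt{-1}$. The next lemma is classical in the theory of RC networks.

**Lemma 3.1:** (i) There are $\gamma>0$ and finitely many $\alpha_k,\lambda_k>0$, with no $\lambda_k$ equal to any $\rho_i$, such that

$$
\frac1{G(z)}=\frac1{\varepsilon_\Sigma}+\gamma z+\sum_k\alpha_k\frac{z}{z+\lambda_k}. \tag{3}
$$

(ii) The function $|G(\mathrm j\omega)|$ is positive and strictly decreasing in $\omega\ge0$.

*Proof:* If the $\rho_i$ take $n'$ distinct values, then $G$ has $n'$ simple poles and $n'-1$ zeros. On the real axis $G'<0$, and $G$ falls from $+\infty$ to $-\infty$ between consecutive poles. This locates all the zeros $-\lambda_k$. Expanding $1/G$ in partial fractions gives (3), with $\alpha_k=-1/(\lambda_kG'(-\lambda_k))$ and $1/\gamma=\sum_i\varepsilon_i\rho_i$. Expanding $G(z)G(-z)$ gives

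$$
|G(\mathrm j\omega)|^2=\sum_i\frac{2\varepsilon_i\rho_i^2\,G(\rho_i)}{\rho_i^2+\omega^2},
$$

which proves (ii). ∎

We set

$$
H(z)\triangleq G(z)/\tilde G(z).
$$

By Lemma 3.1, $H$ is a proper rational function whose poles are real and negative. It is therefore the Laplace transform of a finite signed measure $h$ on $[0,\infty)$. We denote the total variation of $h$ by $\|h\|$.

**Theorem 3.2:** Under **A1** and **A2**,

$$
\beta_2(M,\tilde M)=\sup_{\omega\ge0}|H(\mathrm j\omega)|^2,\qquad \beta_\infty(M,\tilde M)=\|h\| .
$$

The infima in Definition 2.1 are attained. Their values do not change if only deterministic loads and the loss $g(y)=y^2$ are allowed.

*Proof:* See Appendix I.

Since $H(0)=1$, both ratios are at least one. When $\beta_2>1$, the proof provides a load and a volatility budget for which the least loss of the faster market is strictly larger than that of the slower one.

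## IV. THE PARADOX AND ITS SEVERITY

### A. Existence of the Paradox

We define the *mean lag* of a market by $\bar\tau(M)\triangleq\sum_k\varepsilon_k\tau_k/\varepsilon_\Sigma$.

**Theorem 4.1:** Suppose that **A1** and **A2** hold, and that $\tilde M$ differs from $M$ only in that $\tilde\tau_i<\tau_i$ for one agent $i$. Then $\beta_2(M,\tilde M)>1$ if and only if

$$
\tau_i+\tilde\tau_i<\tfrac12\big(\bar\tau(M)+\bar\tau(\tilde M)\big). \tag{4}
$$

*Proof:* We can write

$$
G(\mathrm j\omega)+\tilde G(\mathrm j\omega)=X_\omega(1-\mathrm j\omega\bar\tau_\omega).
$$

Here $X_\omega>0$, and $\bar\tau_\omega$ is the average of the $2n$ lags of the two markets with weights $\varepsilon_k/(1+\omega^2\tau_k^2)$ and $\varepsilon_k/(1+\omega^2\tilde\tau_k^2)$. The right side of (4) is $\bar\tau_0$. Since $1/(1+\omega^2\tau^2)$ decreases in $\tau$, Chebyshev's sum inequality gives $\bar\tau_\omega\le\bar\tau_0$.

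At $z=\mathrm j\omega$ we have

$$
|\tilde G|^2-|G|^2=\mathrm{Re}\big[(\tilde G-G)\overline{(\tilde G+G)}\big]
=\frac{\varepsilon_i(\tau_i-\tilde\tau_i)\,\omega^2X_\omega}{(1+\omega^2\tau_i^2)(1+\omega^2\tilde\tau_i^2)}
\Big[\tau_i+\tilde\tau_i-\bar\tau_\omega+\omega^2\tau_i\tilde\tau_i\bar\tau_\omega\Big].
$$

The last bracket is continuous in $\omega$ and smallest at $\omega=0$. It is therefore negative for some $\omega>0$ exactly when (4) holds. The claim follows from Theorem 3.2. ∎

For a small speed-up, (4) says that the dangerous agents are those whose lag is below half the mean lag. With one consumer and one supplier of equal sensitivity, speeding up one of them can hurt as soon as it is more than three times as fast as the other.

### B. Volatility

**Theorem 4.2:** Under **A1** and **A2**, $\beta_2(M,\tilde M)\le4/3$ whenever $\tilde M$ is faster than $M$. For every $n\ge2$, the constant $4/3$ cannot be lowered.

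*Proof:* Fix $\omega>0$. Put $t_i=\omega\tau_i$ and $\tilde t_i=\omega\tilde\tau_i$, and write $G(\mathrm j\omega)=|G(\mathrm j\omega)|e^{-\mathrm j\phi}$ with $0<\phi<\pi/2$. Then

$$
|G(\mathrm j\omega)|=\sum_i\varepsilon_if(t_i),\qquad f(t)\triangleq\mathrm{Re}\frac{e^{\mathrm j\phi}}{1+\mathrm jt}=\frac{\cos\phi+t\sin\phi}{1+t^2}. \tag{5}
$$

We have $f(\tan\theta)=\frac12\big(\cos\phi+\cos(2\theta-\phi)\big)$. Thus $f$ increases strictly up to $t_*\triangleq\tan(\phi/2)$ and decreases strictly afterwards. Its maximum is $f_*\triangleq(1+\cos\phi)/2$. Define

$$
f_1(t)\triangleq\mathrm{Re}\frac{f_*+\mathrm j\sin\phi}{1+\mathrm jt}=\frac{f_*+t\sin\phi}{1+t^2}.
$$

We claim that $f(t)\le f_1(\tilde t)$ whenever $0\le\tilde t\le t$. If $\tilde t\ge t_*$, then $f(t)\le f(\tilde t)\le f_1(\tilde t)$. If $\tilde t<t_*$, then $f_*\tilde t\le f_*t_*=\frac12\sin\phi$, so that $f_1(\tilde t)\ge f_*\ge f(t)$. This proves the claim, and (5) gives

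$$
|G(\mathrm j\omega)|\le\sum_i\varepsilon_if_1(\tilde t_i)=\mathrm{Re}\big[(f_*+\mathrm j\sin\phi)\,\tilde G(\mathrm j\omega)\big].
$$

Consequently

$$
|H(\mathrm j\omega)|^2\le f_*^2+\sin^2\phi=\frac43-\frac34\Big(\cos\phi-\frac13\Big)^2\le\frac43 ,
$$

and the bound follows from Theorem 3.2.

For sharpness, let $K>1$ and take two agents with

$$
\varepsilon_1=\tau_1=\tilde\tau_1=K,\qquad \varepsilon_2=\tau_2=1,\qquad\tilde\tau_2=1/K. \tag{6}
$$

Let $z\ne0$ and $\mathrm{Re}\,z\ge0$. As $K\to\infty$, we have $G(z)\to1/z+1/(1+z)$ and $\tilde G(z)\to1/z+1$. Hence

$$
H(z)\to H_*(z)\triangleq\frac{1+2z}{(1+z)^2}=1-\frac{z^2}{(1+z)^2}, \tag{7}
$$

and $|H_*(\mathrm j/\sqrt2)|^2=4/3$. For $n>2$, split agent 1 into $n-1$ agents with the same lag and the same total sensitivity. ∎

The limit $H_*$, with its peak gain $2/\sqrt3$, is familiar from passive RC networks with gain above unity [11].

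The proof also shows how friction should be added when it is useful. In the noise-free periodic regime, the price that clears the load $\sqrt2\cos\omega t$ has volatility $\omega^2/|G(\mathrm j\omega)|^2$ per unit time. This quantity is minimized by imposing one common minimum lag on all agents.

**Corollary 1:** Fix $\omega>0$, the sensitivities, and lags $\tilde\tau_i>0$. The maximum of $|G(\mathrm j\omega)|$ over all lags $\tau_i\ge\tilde\tau_i$ is attained. Every maximizer has the form $\tau_i=\max(\tilde\tau_i,\tau_*)$, with $\tau_*$ independent of $i$.

*Proof:* Allowing $\tau_i=\infty$ makes the domain compact. At a maximizer $G(\mathrm j\omega)\ne0$, and we define $\phi$ and $f$ as in (5). Each $t_i$ must maximize $f$ on $[\tilde t_i,\infty]$, since otherwise $\mathrm{Re}[e^{\mathrm j\phi}G(\mathrm j\omega)]$ could be increased. Hence $t_i=\max(\tilde t_i,t_*)<\infty$. ∎

### C. Rate Limit

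For a regulator with a hard limit on the rate of price change, the paradox can be much more severe.

**Theorem 4.3:** Under **A1** and **A2**, $\beta_\infty(M,\tilde M)\le2n-1$ whenever $\tilde M$ is faster than $M$. For every $n\ge1$, the constant $2n-1$ cannot be lowered.

*Proof:* See Appendix II.

Thus, with one consumer and one supplier, removing friction can force the regulator to nearly triple its rate limit. General comparisons of peak and root-mean-square gains also give bounds that are linear in the order of a filter [12]. The exact constant here comes from the positivity in (3).

The restriction of the loss to the reserve is needed in Theorems 4.2 and 4.3. To see this, take two identical noise-free agents and the integrand $y^2+(x^1)^2+(x^2)^2$, whose unique pointwise minimizer is $x^1=x^2=\ell/3$. Choose a nonzero bounded deterministic control, and choose the load so that this control attains the minimum. If one lag is now reduced, (1) shows that $x^1\equiv x^2$ forces $x^1\equiv0$. No control then recovers the original loss.

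### D. Numerical Example

Consider a supplier with $\varepsilon_1=10$ and $\tau_1=7$, a consumer with $\varepsilon_2=1$, no noise, and the load $\sqrt2\cos t$. The table gives the volatility per unit time of the periodic clearing price.

| Consumer lag $\tau_2$ | $2$ | $1$ | $1/2$ | $1/3$ | $\to0$ |
|---|---|---|---|---|---|
| $G(\mathrm j)$ | $0.4-1.8\mathrm j$ | $0.7-1.9\mathrm j$ | $1-1.8\mathrm j$ | $1.1-1.7\mathrm j$ | $1.2-1.4\mathrm j$ |
| Volatility | $0.294$ | $0.244$ | $0.236$ | $0.244$ | $0.294$ |

Starting from $\tau_2=1/2$, removing the consumer's friction raises the volatility by almost 25%. A frictionless consumer is exactly as useful here as one with lag $2$.

## V. EFFICIENCY–VOLATILITY TRADE-OFF UNDER RANDOM SHOCKS

The Braess ratios refer to the worst load. We now ask whether the paradox can be caused by mean-reverting shocks alone, as in the linear quadratic model of [2]. Such shocks have power at all frequencies, including those where $|\tilde G|<|G|$, so a comparison frequency by frequency does not decide the matter. We use a family of loads that ranges from mean-reverting to nearly periodic.

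**A3:** The loss is $g(y)=y^2$. The load is $\ell_t=\sum_{k=1}^m\mathrm{Re}\,\chi^k_t$ with $m\ge0$, where

$$
d\chi^k_t=-\mu_k\chi^k_t\,dt+\kappa_k\big(dB^{k,1}_t+\mathrm j\,dB^{k,2}_t\big),\qquad\chi^k_0=0 .
$$

Here $\mu_k=a_k+\mathrm j\nu_k$ with $a_k>0$ and $\nu_k\ge0$, and $\kappa_k>0$. The $B^{k,l}$ are independent standard Wiener processes that generate $(\mathcal G_t)$. Either $m\ge1$ or some $\sigma_i>0$.

Each $\chi^k$ is a stochastic cycle [13], and the regulator observes both of its components. Its real part has stationary autocorrelation $e^{-a_k|t|}\cos\nu_kt$, and its *damping ratio* is $a_k/|\mu_k|$. For $\nu_k=0$ the real part is an Ornstein–Uhlenbeck process. For $m=0$ the only shocks are those in (1).

For a volatility coefficient $r>0$ and a volatility budget $b>0$, we define

$$
J(r)\triangleq\lim_{T\to\infty}\frac1T\inf_u\big[L(u)+r\,\mathrm{Vol}(u)\big],\qquad
F(b)\triangleq\lim_{T\to\infty}\frac1T\inf\big\{L(u):\mathrm{Vol}(u)\le bT\big\}.
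$$

The function $F$ is the long-run trade-off curve.

### A. Closed Form Solution

For $\mu=a+\mathrm j\nu$ with $a>0$, let $P_\mu(\omega)\triangleq\frac1\pi\frac{a}{a^2+(\omega-\nu)^2}$ be the Poisson kernel. Suppressing the dependence on $r$, we put

$$
I(\mu)\triangleq\int_{\mathbb R}P_\mu(\omega)\log\Big(1+\frac{r\omega^2}{|G(\mathrm j\omega)|^2}\Big)d\omega,\qquad
\Phi(\mu)\triangleq\frac{1-e^{-I(\mu)}}{2a}. \tag{8}
$$

**Lemma 5.1:** Under **A1** and **A3**, the limits above exist, and

$$
J(r)=\sum_{i=1}^n\sigma_i^2\,\Phi(\rho_i)+\sum_{k=1}^m\kappa_k^2\,\Phi(\mu_k),\qquad F(b)=\max_{r>0}\big[J(r)-rb\big]. \tag{9}
$$

The function $J$ is concave and strictly increasing. For fixed $G$ and $r$, the function $\Phi$ is nonincreasing on the positive real axis.

*Proof:* See Appendix III.

### B. The Damping Threshold

**Theorem 5.2:** Suppose that **A1** and **A3** hold.

(i) Assume that $\nu_k\le a_k$ for every $k$, which includes the case $m=0$. If $\tilde M\ne M$ is faster than $M$, then $\tilde F(b)<F(b)$ for every $b>0$.

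(ii) Assume that $m=1$ and $\nu_1>a_1$. Then there are a two-agent market $M$ with $\sigma_1,\sigma_2>0$, a faster market $\tilde M$, and a budget $b>0$ such that $\tilde F(b)>F(b)$.

*Proof:* See Appendix IV.

The condition $\nu_k\le a_k$ says that the damping ratio is at least $1/\sqrt2$. Against such shocks every speed-up strictly improves the whole trade-off curve, including the speed-ups that satisfy (4). For arbitrary damping, Theorems 3.2 and 4.2 still give $\tilde F(4b/3)\le F(b)$.

## VI. CONCLUSION

In a linear market whose loss depends on the reserve, less friction does not always give a better efficiency–volatility trade-off. Speeding up an agent that is already much faster than the market can hurt an optimal regulator. A factor $4/3$ in volatility, or $2n-1$ in the rate limit, always repairs the damage, and no smaller factors do. In the long-run quadratic problem with fully observed shocks, a load made of stochastic cycles can cause the paradox only if one of them has damping ratio below $1/\sqrt2$.

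Two questions remain open. We do not know whether Theorem 5.2(i) holds for every finite horizon, or for non-quadratic losses and rate-limited prices. We have also not treated the decentralized game of [2], where a change of lags changes the market power of the agents as well.

## APPENDIX I: PROOF OF THEOREM 3.2

Solving (1) gives

$$
y=\mathcal Ku+\sum_i\sigma_i\xi^i-\ell , \tag{10}
$$

where

$$
(\mathcal Ku)_t\triangleq\sum_i\varepsilon_i\int_0^t\big(1-e^{-\rho_i(t-t')}\big)u_{t'}\,dt',\qquad
\xi^i_t\triangleq\int_0^te^{-\rho_i(t-t')}dw^i_{t'} .
$$

The operator $\mathcal K$ has transfer function $G(z)/z$, so

$$
\tilde{\mathcal K}(h*u)=\mathcal Ku. \tag{11}
$$

Moreover, $\tilde{\mathcal K}$ is injective on $L^2[0,T]$, because differentiating $\tilde{\mathcal K}u=0$ twice gives a homogeneous Volterra equation of the second kind.

*Step 1: comparison of the noises.* Fix $i$ and omit it from the notation. For continuous $\varphi$, the variance of $\int_0^T\varphi_t\xi_tdt$ is $\|\eta\|_2^2$, where $-\eta'+\rho\eta=\varphi$ and $\eta(T)=0$. The difference $q=\eta-\tilde\eta$ solves $-q'+\rho q=(\tilde\rho-\rho)\tilde\eta$ with $q(T)=0$. Multiplying by $q$ and integrating, we obtain

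$$
(\tilde\rho-\rho)\langle\tilde\eta,q\rangle=\tfrac12q(0)^2+\rho\|q\|_2^2 .
$$

Hence $\langle\tilde\eta,q\rangle\ge0$, and so $\|\eta\|_2\ge\|\tilde\eta\|_2$.

The covariance kernel of $\xi^i$ minus that of $\tilde\xi^i$ is therefore positive semidefinite. On an auxiliary probability space, take independent centered Gaussian processes $\zeta^i$ with these differences as their covariances. Their increments have no larger variance than those of $\xi^i$, so they can be chosen continuous. Then $\tilde\xi+\zeta$ has the law of $\xi$ and is independent of $\mathcal G_T$.

*Step 2: upper bounds.* Let $u$ be admissible. The processes $\xi$ and $w$ generate the same filtration. Up to null sets we can thus write $u_t=U_t(\xi)$, where $U_t$ is a progressively measurable functional of the path up to time $t$ and of $\mathcal G_t$.

Put $u'_t\triangleq U_t(\tilde\xi+\zeta)$. Then $(u',\tilde\xi+\zeta,\ell)$ has the same law as $(u,\xi,\ell)$. Let $\mathbb E_\zeta$ denote integration over the auxiliary space, and define

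$$
\bar u\triangleq\mathbb E_\zeta u',\qquad\tilde u\triangleq h*\bar u .
$$

Both controls are admissible. By (10) and (11), the reserve of $\tilde M$ under $\tilde u$ is

$$
\tilde y=\mathcal K\bar u+\sum_i\sigma_i\tilde\xi^i-\ell=\mathbb E_\zeta\Big[\mathcal Ku'+\sum_i\sigma_i(\tilde\xi^i+\zeta^i)-\ell\Big].
$$

The process in brackets has the law of $y$. Jensen's inequality gives $\tilde L(\tilde u)\le L(u)$, $\mathrm{Vol}(\bar u)\le\mathrm{Vol}(u)$ and $\|\bar u\|_\infty\le\|u\|_\infty$.

Convolution with $h$ has norm $\sup_\omega|H(\mathrm j\omega)|$ on $L^2[0,\infty)$ and norm $\|h\|$ on $L^\infty[0,\infty)$. Applying this to each path of $\bar u$, extended by zero, yields

$$
\mathrm{Vol}(\tilde u)\le\sup_\omega|H(\mathrm j\omega)|^2\,\mathrm{Vol}(u),\qquad\|\tilde u\|_\infty\le\|h\|\,\|u\|_\infty .
$$

*Step 3: lower bounds.* Let $N$ stand for $\mathrm{Vol}$ or $\|\cdot\|_\infty$, and let $\beta\ge0$ be smaller than the corresponding constant in Step 2. By the values of the two operator norms, there are a finite $T$ and a bounded deterministic $u^0$ such that $N(h*u^0)>\beta N(u^0)$ on $[0,T]$.

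Put $\ell^0\triangleq\mathcal Ku^0$. The set

$$
\mathcal B\triangleq\{\varphi\in L^2[0,T]:N(\varphi)\le\beta N(u^0)\}
$$

is weakly compact, so $\tilde{\mathcal K}\mathcal B$ is closed in $L^2[0,T]$. By (11) and injectivity it does not contain $\ell^0$. Its distance $\delta$ from $\ell^0$ is thus positive.

For $A>0$, take $g(y)=y^2$, the load $A\ell^0$ and the control $u=Au^0$. By (10), $L(u)=\mathbb E\int_0^T(\sum_i\sigma_i\xi^i_t)^2dt$ does not depend on $A$. If $\tilde u$ is admissible and $N(\tilde u)\le\beta N(u)$, then $A^{-1}\mathbb E\tilde u\in\mathcal B$. Therefore

$$
\tilde L(\tilde u)\ge\int_0^T(\mathbb E\tilde y_t)^2dt=\|\tilde{\mathcal K}\,\mathbb E\tilde u-A\ell^0\|_2^2\ge A^2\delta^2 .
$$

For large $A$ this exceeds $L(u)$, so $\beta$ does not have the property in Definition 2.1. ∎

## APPENDIX II: PROOF OF THEOREM 4.3

By Theorem 3.2 it suffices to study $\|h\|$.

*Upper bound.* We decompose $H$ according to the share $S_i$ of each agent in the response of the faster market:

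$$
H(z)=\sum_{i=1}^n\frac{1+\tilde\tau_iz}{1+\tau_iz}\,S_i(z),\qquad S_i(z)\triangleq\frac{\varepsilon_i\tilde\rho_i}{(z+\tilde\rho_i)\,\tilde G(z)} .
$$

The first factor equals $\frac{\tilde\tau_i}{\tau_i}+\big(1-\frac{\tilde\tau_i}{\tau_i}\big)\frac1{1+\tau_iz}$, which is the transform of a probability measure. We show that $S_i$ is the transform of a measure with total variation at most $2-\varepsilon_i/\varepsilon_\Sigma$. Summing over $i$ then gives $\|h\|\le2n-1$.

Fix $i$, write $\rho=\tilde\rho_i$, and let $\gamma,\alpha_k,\lambda_k$ be the constants in (3) for $\Gamma\triangleq1/\tilde G$. The function $\tilde G$ has a simple pole at $-\rho$ with residue at least $\varepsilon_i\rho$. Hence $\Gamma(-\rho)=0$ and

$$
\varepsilon_i\rho\,\Gamma'(-\rho)=\varepsilon_i\rho\Big(\gamma+\sum_k\frac{\alpha_k\lambda_k}{(\lambda_k-\rho)^2}\Big)\le1. \tag{12}
$$

By (3),

$$
S_i(z)=\varepsilon_i\rho\,\frac{\Gamma(z)-\Gamma(-\rho)}{z+\rho}=c_0+\sum_{k\ge1}c_k\frac{\lambda_k}{z+\lambda_k},\qquad
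c_0=\varepsilon_i\rho\gamma,\quad c_k=\frac{\varepsilon_i\rho\,\alpha_k}{\lambda_k-\rho}.
$$

Each $\lambda_k/(z+\lambda_k)$ is the transform of a probability measure, so the total variation is at most $\sum_{k\ge0}|c_k|$.

For $k\ge1$, the coefficient $c_k$ is positive only when $\lambda_k>\rho$, and then $1/(\lambda_k-\rho)\le\lambda_k/(\lambda_k-\rho)^2$. By (12), the positive coefficients, including $c_0$, sum to at most one. All the coefficients together sum to $S_i(0)=\varepsilon_i/\varepsilon_\Sigma$. Therefore $\sum_{k\ge0}|c_k|\le2-\varepsilon_i/\varepsilon_\Sigma$.

*Sharpness.* For each $t\ge0$, the function $z\mapsto e^{-zt}$ has variation at most one on $(0,\infty)$. Hence $\|h\|$ is at least the variation of $H$ on $(0,\infty)$. For large $K$, take

$$
\varepsilon_i=K^{-i},\qquad\rho_i=K^{5i+1},\qquad\tilde\rho_i=K^{5i+3},
$$

and consider the points $z_i=K^{5i}$ and $z_i'=K^{5i+2}$.

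At these two points, every term of $G$ or $\tilde G$ with index $k\ne i$ is at most $\varepsilon_i/K$. Indeed, it is at most $\varepsilon_k$ if $k>i$, and at most $\varepsilon_k\tilde\rho_k/z_i=K^{4k+3-5i}$ if $k<i$. The $i$th term of $\tilde G$ is $\varepsilon_i(1+O(1/K))$ at both points. The $i$th term of $G$ is $\varepsilon_i(1+O(1/K))$ at $z_i$ and $O(\varepsilon_i/K)$ at $z_i'$.

Thus $H(z_i)\to1$ and $H(z_i')\to0$ as $K\to\infty$. Since $z_1<z_1'<z_2<\dots<z_n<z_n'$, the variation of $H$ is at least $2n-1-o(1)$. ∎

## APPENDIX III: PROOF OF LEMMA 5.1

*Step 1: reduction to single shocks.* For $f\in L^2[0,\infty)$ and $0<T\le\infty$, put

$$
C_T(f)\triangleq\inf_{u\in L^2[0,T]}\int_0^T\big(|f_t+(\mathcal Ku)_t|^2+r|u_t|^2\big)dt .
$$

We allow complex $f$ and $u$, so that $C_T(f)=C_T(\bar f)=C_T(\mathrm{Re}f)+C_T(\mathrm{Im}f)$.

The quantity $C_T(f)$ is nondecreasing in $T$ and at most $C_\infty(f)\le\|f\|_2^2$. The finite-horizon minimizers, extended by zero, are bounded in $L^2[0,\infty)$. By weak lower semicontinuity, a weak limit point of them as $T\to\infty$ has cost at most $\lim_TC_T(f)$ on every finite interval. Hence $C_T(f)\uparrow C_\infty(f)$.

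The state $(x,p,\chi)$ is linear, fully observed and starts at zero. By standard linear quadratic theory [14], the infimum of $L+r\,\mathrm{Vol}$ is $\int_0^T\mathrm{Tr}(\Sigma^\top\Pi(t)\Sigma)dt$. Here $\Sigma$ is the noise matrix, and $\Pi(t)$ is the matrix of the optimal noise-free cost on $[t,T]$.

Take each column of $\Sigma$ as an initial state. Up to sign, the uncontrolled reserves are $\sigma_ie^{-\rho_it}$, $\kappa_k\mathrm{Re}\,e^{-\mu_kt}$ and $\kappa_k\mathrm{Im}\,e^{-\mu_kt}$. Therefore

$$
J_T(r)\triangleq\frac1T\inf_u\big[L+r\,\mathrm{Vol}\big]=\frac1T\int_0^T\Big[\sum_i\sigma_i^2C_{T'}(e^{-\rho_it})+\sum_k\kappa_k^2C_{T'}(e^{-\mu_kt})\Big]dT' .
$$

This increases, as $T\to\infty$, to the bracket evaluated at $T'=\infty$.

*Step 2: the identity $C_\infty(e^{-\mu t})=\Phi(\mu)$.* The even rational function $G(z)G(-z)-rz^2$ is positive on the imaginary axis. It therefore equals $\Delta(z)\Delta(-z)$, where $\Delta$ is real rational, has no zeros or poles in $\mathrm{Re}\,z\ge0$, and satisfies $\Delta(z)\sim\sqrt r\,z$ at infinity. Put

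$$
\Theta\triangleq G/\Delta,\qquad\Xi\triangleq\sqrt r\,z/\Delta .
$$

In the right half-plane these functions are analytic and bounded, and $|\Theta|+|\Xi|$ is bounded away from zero. On the imaginary axis, $|\Theta|^2+|\Xi|^2=1$.

Denote Laplace transforms by hats. For $u\in L^2[0,\infty)$ set $q\triangleq-\Delta\hat u/z$. Then $\widehat{\mathcal Ku}=-\Theta q$ and $\sqrt r\,\hat u=-\Xi q$. By the Paley–Wiener theorem, the controls of finite cost correspond exactly to the $q$ in the Hardy space $\mathcal H_2$, which we norm so that the transform is an isometry.

Take $f_t=e^{-\bar\mu t}$. The inner product with $\hat f$ is evaluation at $\mu$, and $\|\hat f\|^2=1/(2a)$. The cost is thus

$$
\|\hat f-\Theta q\|^2+\|\Xi q\|^2=\frac1{2a}-2\,\mathrm{Re}\big[\Theta(\mu)q(\mu)\big]+\|q\|^2 .
$$

Its minimum, attained at $q=\overline{\Theta(\mu)}\hat f$, is $(1-|\Theta(\mu)|^2)/(2a)$. Since $\Theta$ is rational with no zeros or poles in $\mathrm{Re}\,z\ge0$, the function $\log|\Theta|$ is the Poisson integral of its boundary values. Hence $|\Theta(\mu)|^2=e^{-I(\mu)}$, which proves the formula for $J$.

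For real $a'>a>0$, the filter $(z+a)/(z+a')$ is a contraction on $L^2[0,\infty)$, commutes with $\mathcal K$, and maps $e^{-at}$ to $e^{-a't}$. Applying it to the optimal control for $e^{-at}$ gives $\Phi(a')\le\Phi(a)$.

*Step 3: the trade-off curve.* The constrained problem is convex, and $u=0$ is strictly feasible. By Lagrange duality,

$$
\frac1T\inf\{L(u):\mathrm{Vol}(u)\le bT\}=\sup_{r>0}\big[J_T(r)-rb\big].
$$

Since $J_T\uparrow J$, the right side increases to $\sup_{r>0}[J(r)-rb]$.

The function $J$ is concave as a limit of concave functions. By (8) it is bounded and strictly increasing, and $J(0+)=0$. Since $\omega^2/|G(\mathrm j\omega)|^2$ grows like $\omega^4$, Fatou's lemma gives $J(r)/r\to\infty$ as $r\to0$. Thus $J(r)-rb$ is positive for small $r$, tends to $0$ as $r\to0$, and tends to $-\infty$ as $r\to\infty$. The supremum is therefore attained. ∎

## APPENDIX IV: PROOF OF THEOREM 5.2

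*Part (i).* Fix $r>0$ and $\mu\neq0$ with $\theta\triangleq\arg\mu\in[0,\pi/4]$. We first show that $I(\mu)$ is strictly decreasing in each rate $\rho=\rho_i$, with $\mu$ held fixed. Put

$$
\psi(z)\triangleq\frac{\partial_\rho G(z)}{G(z)}=\frac{\varepsilon_iz}{(z+\rho)^2G(z)},\qquad
W(\omega)\triangleq\frac{r\omega^2}{|G(\mathrm j\omega)|^2+r\omega^2}.
$$

All terms of $G(\mathrm j\omega)$ lie in one quadrant. Hence $|G(\mathrm j\omega)|\ge\varepsilon_i\rho/|\mathrm j\omega+\rho|$ and $|\psi(\mathrm j\omega)|\le1/\rho$. We may therefore differentiate under the integral in (8):

$$
\partial_\rho I(\mu)=-2\int_{\mathbb R}P_\mu(\omega)\,W(\omega)\,\mathrm{Re}\,\psi(\mathrm j\omega)\,d\omega . \tag{13}
$$

The integrand can take both signs. However, (3) shows that $\psi$ is a linear combination, with positive coefficients, of functions of the form

$$
\psi_\lambda(z)\triangleq\frac{z^2}{(z+\lambda)(z+\rho)^2}\quad(0\le\lambda<\infty),\qquad\psi_\infty(z)\triangleq\frac{z^2}{(z+\rho)^2}.
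$$

Each of these is bounded and analytic in the right half-plane, and has the following two properties.

First, its real part on the imaginary axis changes sign at most once as $|\omega|$ grows. Indeed,

$$
\mathrm{Re}\,\psi_\lambda(\mathrm j\omega)=\frac{\omega^2\big((\lambda+2\rho)\omega^2-\lambda\rho^2\big)}{(\lambda^2+\omega^2)(\rho^2+\omega^2)^2},\qquad
\mathrm{Re}\,\psi_\infty(\mathrm j\omega)=\frac{\omega^2(\omega^2-\rho^2)}{(\rho^2+\omega^2)^2}.
$$

So for each $\lambda\in[0,\infty]$ there is $\omega_\lambda\ge0$ such that $\mathrm{Re}\,\psi_\lambda(\mathrm j\omega)$ has the sign of $|\omega|-\omega_\lambda$ for all $\omega\ne0$.

Second, $\mathrm{Re}\,\psi_\lambda(\mu)\ge0$. The numerator has argument $2\theta$ at $\mu$, and the denominator is a product of at most three factors with arguments in $[0,\theta]$. Hence

$$
\arg\psi_\lambda(\mu)\in[-\theta,2\theta]\subset[-\pi/2,\pi/2].
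$$

By Lemma 3.1(ii), $W$ is even, nonnegative and strictly increasing in $|\omega|$. By the first property, $\big(W(\omega)-W(\omega_\lambda)\big)\mathrm{Re}\,\psi_\lambda(\mathrm j\omega)>0$ for almost every $\omega$. The Poisson formula and the second property now give

$$
\int_{\mathbb R}P_\mu\,W\,\mathrm{Re}\,\psi_\lambda\,d\omega>W(\omega_\lambda)\int_{\mathbb R}P_\mu\,\mathrm{Re}\,\psi_\lambda\,d\omega=W(\omega_\lambda)\,\mathrm{Re}\,\psi_\lambda(\mu)\ge0 .
$$

Thus (13) is negative.

Raising the rates one at a time, we obtain $\tilde\Phi(\mu)<\Phi(\mu)$ whenever $0\le\arg\mu\le\pi/4$. This applies to every $\mu_k$. For the shocks of the agents, Lemma 5.1 gives in addition

$$
\tilde\Phi(\tilde\rho_i)\le\tilde\Phi(\rho_i)<\Phi(\rho_i).
$$

By (9), $\tilde J(r)<J(r)$ for all $r>0$. Given $b>0$, let $r$ attain the maximum in (9) for $\tilde M$. Then

$$
\tilde F(b)=\tilde J(r)-rb<J(r)-rb\le F(b).
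$$

*Part (ii).* Write $\mu=\mu_1=a+\mathrm j\nu$, with $\nu>a$. By (7), as $\delta\downarrow0$,

$$
|H_*(\delta\mu)|^2=1+2\delta^2(\nu^2-a^2)+O(\delta^3).
$$

Fix $\delta>0$ such that $|H_*(\delta\mu)|>1$. Take the markets (6) with all lags multiplied by $\delta$, which replaces $H(z)$ by $H(\delta z)$. For large $K$ they satisfy $|G(\mu)|>|\tilde G(\mu)|$.

By monotone convergence and the Poisson formula, as $r\to\infty$,

$$
I(\mu)-\log r=\int_{\mathbb R}P_\mu(\omega)\log\Big(\frac1r+\frac{\omega^2}{|G(\mathrm j\omega)|^2}\Big)d\omega\ \longrightarrow\ \log\frac{|\mu|^2}{|G(\mu)|^2},
$$

and likewise for $\tilde M$. We can therefore fix $r$ such that $\tilde I(\mu)>I(\mu)$, that is, $\tilde\Phi(\mu)>\Phi(\mu)$. The functions $\Phi$ and $\tilde\Phi$ do not depend on the $\sigma_i$. By (9), $\tilde J(r)>J(r)$ for all sufficiently small $\sigma_1,\sigma_2>0$.

Since $J$ is concave and strictly increasing, it has a supergradient $b>0$ at $r$. For this budget,

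$$
F(b)=J(r)-rb<\tilde J(r)-rb\le\tilde F(b). \qquad\blacksquare
$$
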